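# The Price of Asynchrony for Decentralized Actor-Critic Learning in General-sum Markov Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Maheshwari, Wu and Sastry showed that decentralized actor-critic learning converges to a superlevel set of a Markov near-potential function. The level is set by the $\epsilon$-Nash equilibria. Here $\epsilon$ is the closeness parameter plus an exploration term, multiplied by a factor that blows up as the smallest transition probability $\zeta$ tends to zero. We determine the order of this factor for guarantees that do not depend on the number of actions.

For actor step sizes $n^{-b}$ with $b<1$, the known factor $\zeta^{-(1+b)}$ cannot be improved. We construct two-player, two-state games in which, for small exploration rates, any guarantee of smaller order fails with positive probability. For the step size $1/n$ the known factor is $\zeta^{-2}$, but the true order is $\log(1/\zeta)$ once the level is allowed an additive slack $\epsilon$. With the same slack, the factor disappears for step sizes such as $1/(n\log n)$, and the upper bounds extend to communicating games.

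## 1. Introduction

Agents who learn in a Markov game along a single trajectory usually revise their policies only at the state they currently occupy. Each state then has its own clock, and the agents' own policies decide how fast the clocks run. If the game is only approximately a potential game, revisions at a frequently visited state can erode the potential while the state that would repair the loss is rarely seen.

The guarantees for decentralized actor-critic learning pay for this possibility. Maheshwari, Wu and Sastry [1], extending work on static near-potential games [4] and Markov potential games [2], consider a Markov near-potential function (MNPF) $\Phi$ with closeness parameter $\kappa$. Their first main theorem states that the policies converge almost surely to

$$\Big\{\pi:\ \Phi(\mu,\pi)\ge \min_{\mathsf{NE}(\Theta(\kappa+\lambda))}\Phi(\mu,\cdot)\Big\},\qquad \Theta=\frac{DN^2\sqrt{2|S|}}{\eta}. \tag{1}$$

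Here $\lambda$ accounts for exploration, $D$ is a distribution mismatch coefficient, and $\eta$ is the ergodicity constant of asynchronous stochastic approximation [3]. The number of actions does not enter. By [2], $\eta=\zeta/A_\zeta$, where $\zeta$ is the smallest transition probability and $A_\zeta$ bounds step-size ratios such as $\beta(\lfloor\zeta n\rfloor)/\beta(n)$. For the actor step size $\beta(n)=n^{-b}$, the factor $1/\eta$ is therefore of order $\zeta^{-(1+b)}$.

This paper asks how much of that factor is real. The answer changes abruptly at $\beta(n)=1/n$.

| Actor step size | Factor in [1, 2] | Lower bound (Theorem 1) | Upper bound (Theorem 2) |
|---|---|---|---|
| $n^{-b}$, $b<1$ | $\zeta^{-(1+b)}$ | $\zeta^{-(1+b)}$ | $\zeta^{-(1+b)}$ |
| $1/n$ | $\zeta^{-2}$ | $\log(1/\zeta)$ | $\log(1/\zeta)$ |
| $1/(n\log(n+2))$ | at least $\zeta^{-2}$ | none claimed | $1$ |

The lower bounds hold with positive probability for the actual stochastic algorithm, started from its prescribed initialization with a small exploration rate. The number of actions in the examples is proportional to the factor being attained. The upper bounds allow an additive slack in the potential, and the lower bounds hold even with that slack.

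In our example, two players chase each other around a long ring of actions at the first state, driven by a bonus of size $O(\kappa)$. Their position on the ring determines both the value of this state and the probability of leaving it. One lap does three things:

1. It keeps the chain at the second state for a long time, which shrinks the step size there.
2. It makes the first state attractive, so that the policy at the second state comes to rely on it.
3. It traps the chain at the first state and destroys that state's value before the second state can react.

With harmonic steps, one clock can gain only $O(\log(1/\zeta))$ on another over any late interval. We turn this into an upper bound by assembling an approximate equilibrium from local policies taken at different times.

Several ingredients have precedents. Borkar [8] observed that local counters can equalize the clocks; see also [9]. That mechanism underlies the last row of the table. For $1/n$, those analyses need an extra convergence assumption on the relative clock speeds, which we do not make. The chase is modeled on Shapley's cycle [10]. Errors accumulate along long improvement paths in [4], and long staircases slow down fictitious play in [11]. Williams and Baird [12] give oscillating asynchronous policy iterations with externally chosen schedules. Etesami [6, 7] proves finite-time upper bounds for different fully online algorithms in Markov $\alpha$-potential games [5]. We know of no earlier lower bound on the ergodicity factor in (1), and of no earlier logarithmic upper bound.

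**Notations.** We write $\|\cdot\|$ for the Euclidean norm, and $x=y\pm z$ for $|x-y|\le z$. Functions of actions are extended multilinearly to mixed actions. Numerical constants are not optimized.

## 2. Setup

A Markov game has $N$ players, a finite state set $S$, finite action sets $A_i$ with product $A$, rewards $r_i(s,a)$, a transition kernel $P$, and a discount factor $\gamma\in[0,1)$. The initial distribution $\mu$ satisfies $\mu_{\min}:=\min_s\mu(s)>0$. We set $h:=1/(1-\gamma)$ and assume $r_{\max}:=\max|r_i(s,a)|>0$.

For a stationary policy profile $\pi$, let $V_i(s,\pi)$ be player $i$'s expected discounted reward from $s$, and let $V_i(\mu,\pi)$ be its $\mu$-average. The Q-function is

$$Q_i(s,a_i;\pi)=r_i(s,a_i,\pi_{-i})+\gamma P(\cdot|s,a_i,\pi_{-i})^\top V_i(\cdot,\pi).$$

**Definition 1.** The set $\mathsf{NE}(\epsilon)$ consists of the profiles $\pi$ with $V_i(\mu,\pi)\ge V_i(\mu,\pi_i',\pi_{-i})-\epsilon$ for all $i$ and $\pi_i'$.

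## 3. Markov Near-potential Function

**Definition 2** ([1]). A bounded function $\Phi(s,\pi)$ is an *MNPF with closeness parameter* $\kappa$ if $E_i:=\Phi-V_i$ satisfies

$$|E_i(s,\pi_i',\pi_{-i})-E_i(s,\pi)|\le\kappa\|\pi_i'-\pi_i\|\quad\text{for all } i,s,\pi,\pi_i'.$$

We state our results in terms of the set

$$\Lambda(\epsilon):=\Big\{\pi:\ \Phi(\mu,\pi)\ge\inf_{\mathsf{NE}(\epsilon)}\Phi(\mu,\cdot)-\epsilon\Big\}.$$

The set in (1) is contained in $\Lambda(\Theta(\kappa+\lambda))$.

The upper bound uses the following comparison with a team game. A similar auxiliary potential is used in [7, Lemma 6], and we claim no novelty for this step.

**Proposition 1.** *Let $\kappa_0=\kappa\sqrt{2|S|}$. There is a common reward $R:S\times A\to\mathbb R$ whose value function $U$ and Q-functions $Q_i^R$ satisfy*

$$U(s,\pi)=\Phi(s,\pi)\pm2Nh\kappa_0,\qquad Q_i^R(s,a_i;\pi)=Q_i(s,a_i;\pi)+E_i(s,\pi)\pm4Nh\kappa_0 .$$

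*Proof.* Put $B(s,\pi)=\Phi(s,\pi)-\gamma P(\cdot|s,\pi)^\top\Phi(\cdot,\pi)$. Identify an action with the policy that plays it in every state, and define $R(s,a)=B(s,a)$. The Bellman equation for $V_i$ gives

$$B(s,\pi)=r_i(s,\pi)+E_i(s,\pi)-\gamma P(\cdot|s,\pi)^\top E_i(\cdot,\pi).$$

A change of $\pi_i$ moves $E_i$ by at most $\kappa_0$. Hence

$$B(s,a_i,\pi_{-i})=r_i(s,a_i,\pi_{-i})+E_i(s,\pi)-\gamma P(\cdot|s,a_i,\pi_{-i})^\top E_i(\cdot,\pi)\pm2\kappa_0. \tag{2}$$

The average of (2) over $a_i\sim\pi_i(s)$ is $B(s,\pi)\pm2\kappa_0$. Applying this to each player in turn yields $R(s,\pi)=B(s,\pi)\pm2N\kappa_0$.

Thus $\Phi$ solves the Bellman equation of $U$ up to $2N\kappa_0$, which proves the first estimate. It follows that

$$Q_i^R(s,a_i;\pi)=B(s,a_i,\pi_{-i})+\gamma P(\cdot|s,a_i,\pi_{-i})^\top\Phi(\cdot,\pi)\pm2Nh\kappa_0.$$

Substituting (2) proves the second. ∎

## 4. Decentralized Actor-Critic Algorithm

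### 4.1 The Algorithm and Preliminaries

**Algorithm 1** ([1, 2]). Start with $q_i^0=0$ and uniform policies, and fix an exploration rate $\theta\in(0,1)$. At time $t$, in state $s=s^t$, player $i$ draws $a_i=a_i^t$ from $\pi_i^{t,\theta}(s):=(1-\theta)\pi_i^t(s)+\theta\,\mathrm{Unif}(A_i)$. Let $n$ and $\tilde n$ count the visits to $s$ and to $(s,a_i)$, including the present one. The player updates

$$q_i^{t+1}(s,a_i)=(1-\alpha(\tilde n))\,q_i^t(s,a_i)+\alpha(\tilde n)\big(r_i(s,a^t)+\gamma\,\pi_i^t(s^{t+1})^\top q_i^t(s^{t+1})\big),$$

$$\pi_i^{t+1}(s)=(1-\beta(n))\,\pi_i^t(s)+\beta(n)\,\widehat{\mathrm{br}}_i .$$

The *target* $\widehat{\mathrm{br}}_i$ is any distribution supported on the maximizers of $q_i^t(s,\cdot)$. All other entries are unchanged.

**Assumption 1.** For some $0<b_0<b\le1$, we have $\alpha(n)=n^{-b_0}$. The sequence $\beta(n)\in(0,1]$ is non-increasing and has infinite sum, and $\beta(\lceil xn\rceil)/\beta(n)\to x^{-b}$ for every $x>0$.

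These step sizes are admissible in [1], and $\beta(n)=n^{-b+o(1)}$.

**Assumption 2.** There are $\zeta>0$ and an integer $k_0\ge1$ such that, given any history ending in $s^t$, each state is visited during the next $k_0$ steps with probability at least $k_0\zeta$.

Under the assumption $\min P>0$ of [1], this holds with $k_0=1$ and $\zeta=\min P$. We distinguish three regimes and define

$$\Xi:=\begin{cases}\zeta^{-(1+b)}&\text{(P): } n\beta(n)\to\infty,\\ 1+\log(1/\zeta)&\text{(H): } \beta(n)=1/n,\\ 1&\text{(S): } n\beta(n)\to0.\end{cases}$$

Let $n^t(s)$ be the number of visits to $s$ before time $t$. The *clock* of $s$ is $\sum_{n\le n^t(s)}\beta(n)$. We also use the following bound on the effect of exploration, from the appendix of [1]:

$$|Q_i(s,a_i;\pi_i,\pi_{-i}^\theta)-Q_i(s,a_i;\pi)|\le2Nh^2\theta r_{\max}. \tag{3}$$

### 4.2 Lower Bounds

**Theorem 1.** *There are absolute constants $c,C,\zeta_0>0$ with the following property. Let Assumption 1 hold in regime (P) or (H), and let $0<\zeta\le\zeta_0$ and $\kappa>0$. Then there is a game with*

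- *$N=|S|=2$, $\gamma=1/2$, uniform $\mu$, and $\min P=\zeta$;*
- *at most $C\Xi$ actions per player, and $r_{\max}\le C\kappa\Xi$;*
- *a continuous MNPF $\Phi$ with closeness parameter $\kappa$,*

*such that, for $\epsilon=c\kappa\Xi$ and every $0<\theta\le c\min\{\zeta,1/\Xi\}$, Algorithm 1 satisfies*

$$\liminf_{t\to\infty}\Phi(\mu,\pi^t)\le\inf_{\mathsf{NE}(\epsilon)}\Phi(\mu,\cdot)-2\epsilon$$

*with positive probability. On this event, $\pi^t$ does not converge to $\Lambda(\epsilon)$.*

**Remark 1.** These games have $D\le h/\mu_{\min}=4$. Taking $\lambda=\kappa$ and $\theta$ small shows that any replacement for $\Theta$ in (1) that depends only on $N,|S|,\gamma,D,\zeta$ and the step sizes must be $\Omega(\Xi)$. For the step sizes in the experiments of [1], this is $\Omega(\zeta^{-1.9})$. The choice $\kappa=1/(C\Xi)$ gives rewards in $[-1,1]$ and a failure of constant size.

*Proof of Theorem 1.* Scaling the rewards scales the critics and leaves the policies unchanged, so we take $\kappa=1$.

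**Step 1: the game.** Set

$$m=\lfloor10^{-7}\Xi\rfloor,\qquad H=m/1000,\qquad M=2m+2\lceil3\log(1/\zeta)\rceil .$$

We take $\zeta_0$ small enough that $H\ge800$ and that the numerical inequalities below hold. Let $L=2M+304m+2\le155M$, and let $d$ be the cyclic distance on $\mathbb Z_L$.

Each position $j\in\mathbb Z_L$ has a *level* $\ell_j$ and an *exit probability* $\sigma_j$. Both are linear on each of the following consecutive arcs.

| Arc | Length | Level | Exit probability |
|---|---|---|---|
| rest | $M$ | $-H$ | $1/2$ |
| climb | $m$ | $-H\to H$ | $1/2$ |
| lure | $M$ | $H$ | $1/2$ |
| close | $m$ | $H$ | $1/2\to\zeta$ |
| wait | $300m$ | $H$ | $\zeta$ |
| fall | $m$ | $H\to-H$ | $\zeta$ |
| floor | $2$ | $-H$ | $\zeta$ |
| open | $m$ | $-H$ | $\zeta\to1/2$ |

The level is $0.002$-Lipschitz and the exit probability is $1/(2m)$-Lipschitz. Label the positions so that $0$ lies in the lure arc.

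Player 1's actions are the even positions and one extra action $\star$. Player 2's actions are the odd positions. The rewards and transitions are as follows.

- At state 1, a pair of positions $(j,j')$ leads to state 2 with probability $\sigma_j$. It pays
$$r_1=\ell_j-d(j,j')+\tfrac1{25}\mathbb 1\{j=j'+1\},\qquad r_2=\ell_j-d(j,j')+\tfrac1{25}\mathbb 1\{j'=j+1\}.$$
- At state 1, the action $\star$ pays $-1.1H$ to both players and leads to state 2 with probability $\zeta$.
- At state 2, all rewards are zero. The chain moves to state 1 with probability $1/2$ if player 1 plays $\star$, and with probability $\zeta$ otherwise.

In particular $r_{\max}\le L=O(\Xi)$.

For a profile $\pi$, let $z_j$ be the probability that the owner of position $j$ plays it at state 1. Write $z_\star=\pi_1(1,\star)$ and $w=\pi_1(2,\star)$.

Take $\Phi=V_1$. Only player 1 controls the transitions, so

$$V_2(s,\pi)-V_1(s,\pi)=\frac{\chi(s,\pi_1)}{25}\sum_{j'\text{ odd}}z_{j'}(z_{j'-1}-z_{j'+1}),$$

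where $\chi\le2$ is the expected discounted number of visits to state 1. The right side is $(4/25)$-Lipschitz in $\pi_2$. Hence $\Phi$ is an MNPF with closeness parameter 1.

Let $\bar r=r_1(1,\pi)$, $\bar\sigma=P(2|1,\pi)$ and $\bar\rho=P(1|2,\pi)=\zeta+(\frac12-\zeta)w$. Solving the two Bellman equations gives

$$v:=V_1(1,\pi)-V_1(2,\pi)=\frac{2\bar r}{1+\bar\sigma+\bar\rho},\qquad \Phi(\mu,\pi)=\bar r\,\frac{1+2\bar\rho}{1+\bar\sigma+\bar\rho}. \tag{4}$$

By playing $\star$ at state 1 and any other action at state 2, player 1 secures exactly $-1.1H$. Thus $\Phi(\mu,\cdot)\ge-1.15H$ on $\mathsf{NE}(H/20)$. Since $H=\Omega(\Xi)$, it suffices to prove that, with positive probability,

$$\Phi(\mu,\pi^t)\le-1.25H\quad\text{infinitely often.} \tag{5}$$

**Step 2: an event of positive probability.** Let $\theta\le\min\{\zeta,1/(16000L)\}$, so that the right side of (3) is at most $0.001$.

Consider a history of length $T$ in which the states alternate and $(0,-1)$ is played at every visit to state 1. Such a history has positive probability. Its rewards are positive at state 1 and zero at state 2. Therefore, from the second visit on, the targets at state 1 are $0$ and $-1$. It follows that $z_0,z_{-1}\to1$ as $T\to\infty$.

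Apply Lemma 2(ii) with accuracy $0.001$. It gives a time $T'=T+O(T^{b_1})$, where $b_1<b$, such that with conditional probability at least $1/2$,

$$\|q_i^t-Q_i(\cdot\,;\pi^t)\|_\infty\le0.002\quad\text{for } i=1,2\text{ and all } t\ge T'. \tag{6}$$

The policies move by $o(1)$ between $T$ and $T'$. We fix $T$ large and work on this event from now on.

**Step 3: the policies at state 1 rotate.** For a position $k$, define

$$Y_k=\sum_jz_j\,d(j,k)+Lz_\star .$$

The triangle inequality and the Lipschitz bounds give

$$Y_k\le7\quad\Longrightarrow\quad\bar r=\ell_k\pm8,\qquad\bar\sigma=\sigma_k\pm\tfrac{7}{2m}. \tag{7}$$

*Claim. Suppose that $|\bar r|\le H+8$ and $z_l+z_{l+2}\ge0.99$ for some position $l$. Then the state-1 target of the owner of $l+1$ is supported on $\{l+1,l+3\}$. It equals $l+1$ if $z_{l+2}\le0.95$.*

To prove the claim, first note that

$$Q_1(1,\star;\pi)-V_1(1,\pi)=-1.1H-\bar r+\tfrac12(\bar\sigma-\zeta)v .$$

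By (4), this is at most $-0.1H+8$ if $\bar r\le0$, and at most $-1.1H$ if $\bar r>0$. So (6) excludes $\star$ from the target.

On the positions $j$ of the player in question, the critic has the form

$$f(j)=-z_l\,d(j,l)-z_{l+2}\,d(j,l+2)+z_{j-1}/25+\psi(j).$$

The function $\psi$ is $0.015$-Lipschitz, as the sum of four contributions:

- The opponent's remaining mass contributes at most $0.01$.
- The level contributes at most $0.002$.
- The continuation term $-\sigma_jv/2$ contributes at most $0.001$, because $|v|\le4H$.
- The error in (6) contributes at most $0.002$, because a player's positions are at least 2 apart.

Consequently,

$$f(l+1)-f(l-1)\ge2z_{l+2}+(z_l-0.01)/25-0.03\ge0.98/25-0.03>0.$$

If $e:=d(j,l+1)\ge4$, then

$$f(l+1)-f(j)\ge0.99(e-2)-0.01/25-0.015e>0.$$

Finally, if $z_{l+2}\le0.95$, then $z_l\ge0.04$ and

$$f(l+1)-f(l+3)\ge2z_l-0.04-0.03>0.$$

This proves the claim.

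We now divide time into *stages* $k=0,1,2,\dots$, reading indices modulo $L$. Stage $0$ begins at $T'$. Stage $k$ ends, and stage $k+1$ begins, when $z_{k+1}\ge0.99$ for the first time during that stage. We show by induction that stage $k$ begins with

$$z_k\ge0.99,\qquad z_{k-1}+z_{k+1}\ge0.99,\qquad z_{k+1}\le0.95,\qquad Y_k\le7. \tag{8}$$

Step 2 gives (8) for $k=0$. Given (8), we check that the inequalities

$$z_k+z_{k+2}\ge0.99,\qquad z_{k-1}+z_{k+1}\ge0.99,\qquad z_{k+2}\le0.95,\qquad Y_k\le7 \tag{9}$$

persist through the stage.

While (9) holds, (7) lets us apply the claim with $l=k$ and $l=k-1$. One player targets $k+1$. The other has a target supported on $\{k,k+2\}$, which equals $k$ as long as $z_{k+1}\le0.95$. The first, second and fourth inequalities in (9) are therefore preserved.

For the third, we have $z_{k+2}\le0.01$ when $z_{k+1}$ first exceeds $0.95$. From then until the stage ends, $1-z_{k+1}$ is multiplied by at least $0.2-o(1)$. The quantity $1-z_{k+2}$ shrinks no faster, so it stays above $0.19$.

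During the stage, $1-z_{k+1}$ falls from a value in $[0.05,1]$ to $0.01-o(1)$. For large $T$ it follows that

$$\text{each stage advances clock 1 by at least 1 and at most 5.} \tag{10}$$

The targets contribute at most 3 to $Y_k$. At the end of the stage we thus have $Y_{k+1}\le Y_k+2\le5+4\exp(-1)<7$. Together with (9), this gives (8) for $k+1$.

A *phase* consists of the consecutive stages whose indices lie in one arc, with the right endpoint excluded. The eight phases form a *lap*.

At state 2, the advantage of $\star$ over any other action is $\frac12(\frac12-\zeta)v$. By (4), (6) and (7), player 1's target there is $\star$ throughout lure, close and wait. It gives no mass to $\star$ throughout rest.

**Step 4: state 2 adapts during rest and lure.** We discard the null sets of Lemmas 1 and 3, and $o(1)$ now refers to late laps. Write $n_1,n_2$ for the state counters. By Lemma 1(i), both exceed $\zeta t/2$, so $n_2\le2n_1/\zeta$.

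Let $\sigma^t,\rho^t\in[\zeta,1/2]$ be the probabilities of leaving states 1 and 2 under $\pi^{t,\theta}$. They are within $\theta\le\zeta$ of $\bar\sigma$ and $\bar\rho$.

Suppose that an interval $J$ starts at time $u$ and advances some clock by at least $1/10$. Then $|J|\ge u^{b/2}$, so Lemma 1(ii) applies. The numbers of transitions in the two directions differ by at most one, and hence

$$\sum_{t\in J:\,s^t=1}\sigma^t=(1+o(1))\sum_{t\in J:\,s^t=2}\rho^t. \tag{11}$$

The error is relative because the two sums total at least $\zeta|J|$.

Take $M/2$ consecutive stages within rest or lure, with $\nu_1$ visits to state 1 and $\nu_2$ visits to state 2. By (7), $\sigma^t\ge0.4$ on these stages. So (11) gives $\nu_2\ge\nu_1/2$. We show that clock 2 advances by at least $\log(1/\zeta)$.

*Regime (P).* By (10) and Lemma 3, a lap lasts $o(t)$ steps. Thus $\beta(n_1)$ and $\beta(n_2)$ are constant over a lap up to factors $1+o(1)$. Moreover, $\beta(n_2)\ge(1-o(1))(\zeta/2)^b\beta(n_1)$. The advance is therefore at least $M\zeta^b/9\ge\log(1/\zeta)$.

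*Regime (H).* With the counters read at the start of these stages, (10) gives $\nu_1\ge\exp(M/2)\,n_1/2$. Hence $\nu_2\ge\exp(M/2)\,\zeta n_2/8$. The advance is at least $M/2-\log(8/\zeta)-o(1)\ge\log(1/\zeta)$.

In both regimes we conclude that

$$w\le\zeta\ \text{ in the second half of rest},\qquad w\ge1-\zeta\ \text{ when the fall begins}. \tag{12}$$

**Step 5: state 2 is frozen during the fall.** Let $\Sigma$ be the sum of $\sigma^t$ over the visits to state 1 during the fall. We show that

$$\beta(n_2)\,\Sigma<1/30, \tag{13}$$

where $n_2$ is read at the start of the fall.

During wait and fall, all of player 1's targets at state 1 have exit probability $\zeta$. (The floor arc ensures this in the last stage.) So each visit to state 1 multiplies $\bar\sigma-\zeta$ by $1-\beta$.

*Regime (P).* In one lap, state 1 is visited at most $(1+o(1))\,775M/\beta(n_1)$ times. At least $(1-o(1))M/(2\beta(n_1))$ of these visits occur in the second half of rest. There $\sigma^t\ge0.4$ and, by (12), $\rho^t\le3\zeta$.

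By (11), each late lap therefore has at least $(1-o(1))/(11625\zeta)$ visits to state 2 per visit to state 1. Summing over laps gives $n_2\ge n_1/(12000\zeta)$ eventually. Hence

$$\beta(n_2)\le(1+o(1))\,12000\,\zeta^b\beta(n_1).$$

After the wait, $\bar\sigma-\zeta\le\exp(-300m)\le\zeta$. Thus $\sigma^t\le3\zeta$ during the fall, and (10) gives $\Sigma\le16\zeta m/\beta(n_1)$. We obtain

$$\beta(n_2)\Sigma\le2\cdot10^5\,m\,\zeta^{1+b}\le0.02.$$

*Regime (H).* The quantity $Z=(\bar\sigma-\zeta)n_1$ is constant during wait and fall. In these phases,

$$(1-\theta)Z/n_1\le\sigma^t\le Z/n_1+2\zeta .$$

Apply (10) and (11) to the wait, using $\rho^t\le1/2$. This gives $n_2\ge300mZ$ at the start of the fall.

Let $n'$ and $n''$ be the values of $n_1$ at the ends of lure and fall. At least $n'/2$ visits to state 1 occur during the lure, so Step 4 gives $n_2\ge n'/4$. By (10),

$$n''\le2\exp(5\cdot302m)\,n'\le\zeta^{-1/2}n',\qquad\Sigma\le6mZ+2\zeta n''.$$

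Therefore $\Sigma/n_2\le0.02+8\sqrt\zeta<1/30$. This proves (13) in both regimes.

Now suppose that clock 2 advances by more than $1/10$ during the fall. Let $J$ be the shortest initial part of the fall on which it does so. On $J$, (12) gives $w\ge0.9(1-\zeta)$, and so $\rho^t\ge0.4$. By (11), $J$ contains at most $3\Sigma$ visits to state 2. By (13), these advance clock 2 by less than $1/10$, a contradiction.

**Step 6: the dip.** At the end of every late fall, Step 5 and (12) give $\bar\rho\ge0.4$. By (7), $\bar\sigma\le0.01$ and $\bar r\le-H+8\le-0.99H$. Formula (4) yields

$$\Phi(\mu,\pi^t)\le-0.99H\cdot\frac{1.8}{1.41}<-1.25H.$$

This proves (5). ∎

### 4.3 Convergence Guarantees

The next result shows that the factor $\Xi$ is also sufficient.

**Theorem 2.** *Let $\Phi$ be an MNPF with closeness parameter $\kappa$, and let Assumptions 1 and 2 hold in regime (P), (H) or (S). Put*

$$\delta=4Nh\kappa\sqrt{2|S|}+2Nh^2\theta r_{\max},\qquad\epsilon=\frac{216\,N|S|h^4}{\mu_{\min}}\,\Xi\,\delta .$$

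*Then, almost surely, $\pi^t\in\Lambda(\epsilon)$ for all large $t$.*

*Proof.* Take $R$ and $U$ from Proposition 1, and write $U^t=U(\cdot,\pi^t)$. For a mixed action profile $x$ and $W\in\mathbb R^S$, let

$$J_s(x,W)=R(s,x)+\gamma P(\cdot|s,x)^\top W.$$

At a time $t$ with $s^t=s$ and actor step size $\beta_t$, define

$$g^t=\sum_i\Big(\max_{a_i}Q_i^R(s,a_i;\pi^t)-U^t(s)\Big)\ge0,\qquad u^t=J_s(\pi^{t+1}(s),U^t)-U^t(s).$$

By Proposition 1, (3) and Lemma 2(i), each player's target maximizes $Q_i^R(s,\cdot\,;\pi^t)$ up to $2\delta+o(1)$. Since $J_s$ is multilinear in $x$, for large $t$ we have

$$u^t\ge\beta_t\big(g^t-2N\delta-o(1)\big)-O(\beta_t^2)\ge\beta_t(g^t-3N\delta). \tag{14}$$

Only state $s$ is updated, so

$$U^{t+1}-U^t=u^t\,(I-\gamma P_{\pi^{t+1}})^{-1}e_s. \tag{15}$$

The vector multiplying $u^t$ has entries in $[0,h]$, and its entry at $s$ is at least 1.

Divide time into *rounds*, each ending as soon as every clock has advanced by at least 1. By Lemma 3, no clock advances by more than $3\Xi$ in a late round. Let $u_+$ and $u_-$ be the sums of the positive and negative parts of $u^t$ over such a round. With $\omega_0:=9N|S|\Xi\delta$, inequality (14) gives

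$$u_-\le\omega_0,\qquad\sum_t\beta_tg^t\le u_++\omega_0. \tag{16}$$

By (15), $F^t:=\mu^\top U^t$ never drops more than $h\omega_0$ below its value at the start of the round.

Call the round *rising* if $u_+>2h\omega_0/\mu_{\min}$, and *quiet* otherwise. A rising round increases $F^t$ by at least $h\omega_0$. Since $F^t$ is bounded, infinitely many rounds are quiet.

Fix a late quiet round, and set $\omega=3h^2\omega_0/\mu_{\min}$. By (15) and (16), $U^t$ varies by at most $\omega$ in sup norm during the round. By (16), each state $s$ has a visit time $t_s$ in the round with $g^{t_s}\le\omega$. Define a profile by

$$\hat\pi(s)=\pi^{t_s}(s),\qquad s\in S.$$

Let $W$ be the value of $U^t$ at the end of the round. Since $J_s(\hat\pi(s),U^{t_s})=U^{t_s}(s)$, we have $J_s(\hat\pi(s),W)=W(s)\pm2\omega$. By contraction,

$$\|U(\cdot,\hat\pi)-W\|_\infty\le2h\omega,\qquad\|U(\cdot,\hat\pi)-U^{t_s}\|_\infty\le3h\omega .$$

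It follows that $Q_i^R(s,a_i;\hat\pi)-U(s,\hat\pi)\le7h\omega$ for all $i,s,a_i$. Proposition 1 then gives

$$Q_i(s,a_i;\hat\pi)-V_i(s,\hat\pi)\le7h\omega+2\delta\le8h\omega .$$

By the performance difference lemma, no unilateral deviation gains more than $8h^2\omega=\epsilon$. Thus $\hat\pi\in\mathsf{NE}(\epsilon)$.

For a large $t$, take $\hat\pi$ and $W$ from the last quiet round completed before $t$. All rounds completed since then are rising. Using $|\Phi-U|\le\delta$, we obtain

$$\Phi(\mu,\pi^t)\ge\mu^\top W-h\omega_0-\delta\ge\Phi(\mu,\hat\pi)-2h\omega-h\omega_0-2\delta\ge\Phi(\mu,\hat\pi)-\epsilon.\qquad∎$$

**Remark 2.** In Theorem 1 we have $\theta r_{\max}=O(\kappa)$, so Theorem 2 gives $\epsilon=O(\kappa\Xi)$ there. The two theorems thus match up to absolute constants. On the game built for regime (P), changing the actor step size to $1/n$ lowers the error from order $\kappa\zeta^{-(1+b)}$ to $O(\kappa\log(1/\zeta))$. These statements are asymptotic, and smaller step sizes also slow the clocks down.

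Theorem 2 does not need transitions with full support.

**Corollary 1.** *Let $p>0$, and draw an edge $s\to s'$ whenever $P(s'|s,a)\ge p$ for some $a$. If this graph is strongly connected and Assumption 1 holds, then the conclusion of Theorem 2 holds with*

$$\Xi=1+\log|S|+|S|\log\frac{|A|}{p\,\theta^N}\ \text{ in regime (H)},\qquad\Xi=1\ \text{ in regime (S)}.$$

*Proof.* Every joint action is played with probability at least $\theta^N/|A|$. So Assumption 2 holds with $k_0=|S|$ and $\zeta=(p\theta^N/|A|)^{|S|}/|S|$. ∎

## 5. Conclusion

Among guarantees that do not depend on the number of actions, the ergodicity factor of [1] has the right order for every actor step size $n^{-b}$ with $b<1$, already with two players and two states. For $1/n$, allowing an additive slack in the potential, the right order is logarithmic. Our examples use more actions as $\zeta$ decreases. We leave open whether the dependence on $\zeta$ persists when the action sets are fixed.

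## Appendix A. Auxiliary Results

Assumptions 1 and 2 hold throughout. The first two lemmas are standard concentration estimates. We prove them because Theorem 1 needs a version that is uniform over histories.

**Lemma 1.** *Fix $x>0$. Almost surely, uniformly over intervals $J\subseteq[0,t]$ with $|J|\ge t^x$, the following hold as $t\to\infty$.*

*(i) Every state is visited at least $(\zeta-o(1))|J|$ times in $J$.*

*(ii) The number of transitions $s\to s'$ in $J$ is $\sum_{u\in J:\,s^u=s}P(s'|s,\pi^{u,\theta})+o(|J|)$.*

*Proof.* Apply the Azuma–Hoeffding inequality to blocks of $k_0$ steps for (i), and to single steps for (ii). A deviation of any fixed fraction of $|J|$ has probability $\exp(-\Omega(t^x))$. There are $O(t^2)$ intervals, so the Borel–Cantelli lemma applies. ∎

**Lemma 2.** *Let $\mathrm{err}^t=\max_i\|q_i^t-Q_i(\cdot\,;\pi_i^t,\pi_{-i}^{t,\theta})\|_\infty$.*

*(i) Almost surely, $\mathrm{err}^t\to0$.*

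*(ii) Suppose that $\min P\ge\zeta$, and fix $b_1\in(b_0,b)$ and $\varepsilon>0$. There is a constant $K$ such that the following holds for all large $T$. Given any history up to $T$ with $\min_sn^T(s)\ge\zeta T$, with conditional probability at least $1/2$ we have $\mathrm{err}^t\le\varepsilon$ for all $t\ge T+K\lceil T^{b_1}\rceil$.*

*Proof.* Fix $b_1\in(b_0,b)$ and $\varepsilon>0$. Condition on a history up to a time $u$ with $\min_sn^u(s)\ge\zeta u/2$. Divide the subsequent steps into blocks $0,\dots,K$ of length $k=\lceil u^{b_1}\rceil$. Over these blocks the policies move by $u^{b_1-b+o(1)}=o(1)$. All critics are bounded by $hr_{\max}$.

Let $e^t=q_i^t-Q_i(\cdot\,;\pi_i^u,\pi_{-i}^{u,\theta})$. At the $n$-th visit to $(s,a_i)$, the corresponding entry is updated as

$$e\leftarrow(1-\alpha(n))e+\alpha(n)(y_n+\xi_n).$$

Here $|y_n|\le\gamma\|e^t\|_\infty+o(1)$, and the $\xi_n$ are bounded martingale differences.

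Fix $\varepsilon'=(1-\gamma)\varepsilon/8$. For some constant $p_0>0$, the following two events hold except with probability $\exp(-u^{\Omega(1)})$.

- Each pair $(s,a_i)$ is visited at least $p_0k$ times in each block.
- For all indices $p_0k\le n'\le n''\le2u$ of visits after time $u$,
$$\Big|\sum_{n=n'}^{n''}\xi_n\,\alpha(n)\prod_{n<l\le n''}(1-\alpha(l))\Big|\le\varepsilon'.$$

Both follow from the Azuma–Hoeffding inequality and a union bound. For the second, the weights sum to at most 1 and each is at most $(p_0k)^{-b_0}$.

Let $e_j$ be the maximum of $\|e^t\|_\infty$ over blocks $j,\dots,K$. For $j\ge1$, unrolling the recursion from the start of block $j$ gives

$$e_{j+1}\le2hr_{\max}\exp\big(-p_0k(2u)^{-b_0}\big)+\gamma e_j+\varepsilon'+o(1)\le\gamma e_j+2\varepsilon'.$$

For a large constant $K$, this yields $e_K\le\varepsilon/2$. Hence $\mathrm{err}^t\le\varepsilon$ throughout block $K$.

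As $u$ ranges over the integers $u\ge T$, these final blocks cover all $t\ge T+K\lceil T^{b_1}\rceil$. The failure probabilities are summable in $u$. For (i), the condition on $n^u(s)$ holds eventually by Lemma 1. For (ii), it fails at time $u$ with conditional probability at most $|S|\exp(-\zeta^2u/8)$, which is also summable. ∎

**Lemma 3.** *In regimes (P), (H) and (S), almost surely, every sufficiently late round advances each clock by at most $3\Xi$. In regime (P), a round starting at time $t$ lasts $o(t)$ steps.*

*Proof.* By Lemma 1, $n^t(s)\ge(\zeta-o(1))t$ for every $s$.

In regimes (H) and (S), let $y=\lim n\beta(n)$, which is 1 or 0 respectively. Then

$$0\le\sum_{n\le t}\beta(n)-\sum_{n\le n^t(s)}\beta(n)\le y\log(1/\zeta)+o(1).$$

So the advances of two clocks over a late interval differ by at most $2y\log(1/\zeta)+o(1)$. The clock that ends a round advances by $1+o(1)$, and the bound follows.

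In regime (P), let $k=\lceil2/(\zeta\beta(t))\rceil$. Then $k=o(t)$ and $k\ge t^{b/2}$. By Lemma 1, every state is visited at least $(\zeta-o(1))k$ times in the $k$ steps after $t$. Each of these visits has step size at least $\beta(t+k)\sim\beta(t)$, so the round ends within $k$ steps. Every step size in the round is at most $(1+o(1))\zeta^{-b}\beta(t)$. No clock therefore advances by more than $(2+o(1))\zeta^{-(1+b)}$. ∎
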